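\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\kl}{\underline{\kappa}}
\newcommand{\ku}{\overline{\kappa}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{The Exact Inertia Range of SGNE for Distributed Generalized Nash Equilibrium Seeking in Energy Sharing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SGNE algorithm of Wang et al.\ computes a generalized Nash equilibrium (GNE) of an energy sharing game using communication between neighbors only. It is known to converge when its inertial parameter $\eta$ lies in $(0,1/3)$ and a step size matrix is positive definite. This paper determines the exact range of $\eta\ge0$. Consider a connected undirected network whose Laplacian has condition number $\chi$. Step sizes that make SGNE converge from all initial points, in every feasible game with convex costs and bounded capacities, exist if and only if $\eta<\eta^\star(\chi)$. The threshold equals $1$ when $\chi^2\le4/3$ and is otherwise a root of an explicit cubic. It exceeds $1/3$ on every network and tends to $1/3$ as $\chi$ grows. More precisely, three explicit conditions on the parameters are necessary and sufficient for this guarantee to hold and to persist when prosumers shorten their primal steps. Convergence is linear if the third condition is strict and one prosumer is strictly within its capacity limits at the equilibrium, with locally Lipschitz marginal cost. The proof rests on an explicit noncausal Zames--Falb multiplier.
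\end{abstract}

\section{Introduction}
Households and firms that own generators or storage can both buy and sell electricity. An energy sharing market lets these prosumers trade with each other at a price set by their bids. Each prosumer anticipates its own effect on the price, so the outcome is a generalized Nash equilibrium (GNE) \cite{chen2020,chen2021}. Wang et al.\ \cite{wang} reduced this game, with capacity limits, to a resource allocation problem and solved it by a distributed primal-dual algorithm called SGNE. Every iteration of SGNE starts with an extrapolation of weight $\eta$. Their main theorem \cite[Theorem~6]{wang} gives convergence if $0<\eta<1/3$ and a step size matrix $\Theta$ is positive definite. Their simulations become faster as $\eta$ approaches $1/3$, which raises the question of how far $\eta$ can go.

Earlier work related to this question falls into three groups. The first treats the algorithm as an inertial proximal point method. The bound $1/3$ is due to Alvarez and Attouch \cite{aa}. It was carried over to the primal-dual method of Chambolle and Pock \cite{cp} and to forward-backward splitting in \cite{cmy,lp}, and inertial methods for distributed GNE seeking were analyzed in the same way in \cite{yp}.

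The second group enlarges the step sizes of the method without inertia. The classical bound on the step size product can be multiplied by $4/3$ \cite{ly}. Ma et al.\ \cite{ma} prove a tight matrix form of this condition that accounts for strong convexity. Other values of the internal extrapolation weight of the Chambolle--Pock method are studied in \cite{up}.

The third group obtains large momentum from a different iteration, by adding relaxation \cite{ac} or correction terms \cite{val}, or by using gradient steps on smooth costs \cite{csr,xk,dp}.

None of these results covers SGNE with $\eta>1/3$. One obstacle is that SGNE contains an auxiliary network variable in which the problem is not strongly convex. This paper keeps the algorithm unchanged and shows that this variable ties the admissible inertia to the spectrum of the network. Throughout, the network is connected and undirected, the costs are convex, the capacities are bounded and the demand is feasible. The contributions are the following.
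\begin{itemize}
\item Three explicit conditions (C1)--(C3) are shown to imply convergence for all costs, smooth or not (Theorem~\ref{main}). The first two are necessary for this guarantee. The third is necessary if the guarantee is to persist under shorter primal steps, as the guarantee of \cite{wang} does. The conditions permit an indefinite $\Theta$, and for every choice of step sizes allowed in \cite{wang} they permit some $\eta>1/3$.
\item The set of $\eta\ge0$ for which SGNE can be tuned to converge in all games is determined for every network (Corollary~\ref{range}). It depends only on the condition number of the Laplacian, and it is all of $[0,1)$ on complete graphs with equal weights.
\item Convergence is shown to be linear when (C3) is strict and some prosumer has an interior equilibrium output with locally Lipschitz marginal cost (Theorem~\ref{linear}).
\end{itemize}
The method of proof is the multiplier technique of absolute stability theory \cite{zf,wb}, whose use for optimization algorithms is developed in \cite{lrp,mse}. The new ingredient is a closed-form multiplier for each $\eta\in(1/3,1)$ that reaches all three stability boundaries at once.

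Section~\ref{pre} fixes the notation. Sections~\ref{game} and~\ref{equiv} recall the game and its equivalent problem. Section~\ref{alg} states the algorithm and the conditions, and rewrites the algorithm as a feedback loop. Section~\ref{conv} proves the results, Section~\ref{ex} gives examples, and Section~\ref{concl} concludes. The multiplier is constructed in the appendix.

\section{Preliminaries}\label{pre}
The all-ones vector in $\mathbb R^n$ is $\one$, and $\Pi=\one\one\T/n$. The subdifferential of a convex function $F$ is $\partial F$, and the normal cone of a convex set $\Omega$ is $N_\Omega$. Real parts of matrices are taken entrywise.

The symbol $x$ denotes both a complex variable and the delay operator $(xf)_t=f_{t-1}$, so that a series $\sum_kW_kx^k$ acts on sequences by convolution. A rational function acts through its power series at $x=0$. It is called \emph{stable} if it has no pole in $|x|\le1$. A stable filter preserves boundedness, convergence to zero and square summability. For sequences we write $\langle f,g\rangle=\sum_tf_t\T g_t$.

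\begin{definition}
A \emph{multiplier} is a series $\Lambda(x)=\sum_{k\in\mathbb Z}\Lambda_kx^k$ with real, exponentially decaying coefficients such that $\Lambda_k\le0$ for $k\ne0$ and $\Lambda(1)>0$.
\end{definition}
A multiplier satisfies $\re\Lambda\ge\Lambda(1)>0$ on the unit circle. The next inequality is classical \cite{zf,wb}.

\begin{lemma}\label{zflem}
Let $F$ be proper and convex with $0\in\partial F(0)$. Let $u,y$ be finitely supported sequences with $y_t\in\partial F(u_t)$ for all $t\in\mathbb Z$. Then $\langle u,\Lambda y\rangle\ge0$ for every multiplier $\Lambda$.
\end{lemma}
\begin{proof}
We have
\[
\langle u,\Lambda y\rangle=\Lambda(1)\langle u,y\rangle+\sum_{k\ne0}|\Lambda_k|\sum_ty_t\T(u_t-u_{t+k}).
\]
The first term is nonnegative by monotonicity. Each inner sum is at least $\sum_t(F(u_t)-F(u_{t+k}))=0$.
\end{proof}

\section{Energy Sharing Game}\label{game}
This section recalls the model of \cite{wang}.

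\subsection{Model of prosumers}
There are $n\ge2$ prosumers on a connected undirected graph. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and its condition number is $\chi=\lambda_n/\lambda_2$. Prosumer $i$ has net demand $D_i$ and produces $p_i\in\Omega_i=[\underline p_i,\overline p_i]$ at cost $h_i(p_i)$. It bids $b_i$ and buys the amount $q_i=a_i\mu_c+b_i$, where $a_i<0$ is its price elasticity. The price $\mu_c=-\one\T b/\one\T a$ is the one at which $\one\T q=0$. Put
\begin{equation}
m_i=\frac1{a_i-\one\T a}>0,\qquad M=\diag(m_i),\qquad
\nu=\frac1n\sum_i\frac1{m_i}=\Big(1-\frac1n\Big)|\one\T a|.
\end{equation}

\subsection{Energy sharing game}
Given the other bids, prosumer $i$ solves
\begin{equation}\label{player}
\min_{p_i\in\Omega_i,\ b_i}\ h_i(p_i)+q_i\mu_c\qquad\text{s.t.}\quad p_i+q_i=D_i .
\end{equation}
A pair $(p,b)$ that solves all $n$ problems is a GNE. The graph and the elasticities are fixed from now on. A \emph{game} is a choice of $(h_i,\Omega_i,D_i)_{i=1}^n$ that meets the following assumptions.

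\begin{assumption}
Each $h_i:\mathbb R\to\mathbb R$ is convex.
\end{assumption}
\begin{assumption}
Each interval $\Omega_i$ is nonempty and bounded, and $\one\T\underline p\le\one\T D\le\one\T\overline p$.
\end{assumption}
Differentiability of the costs and uniqueness of the equilibrium price are not assumed.

\section{Equivalent Problem}\label{equiv}
Let $\tilde h_i(p_i)=h_i(p_i)+\frac{m_i}2(p_i-D_i)^2$. Consider the problem of minimizing $\sum_i\tilde h_i(p_i)$ over $p\in\prod_i\Omega_i$ subject to $\one\T p=\one\T D$. It has a unique solution $p^*$. The constraints are polyhedral, so there is a scalar $\mu^*$ with
\begin{equation}\label{kkt}
0\in\partial\tilde h_i(p_i^*)+N_{\Omega_i}(p_i^*)+\mu^*\quad\text{for all }i,\qquad \one\T p^*=\one\T D .
\end{equation}
The following reduction is from \cite{wang}. A proof is included because the costs may be nonsmooth here.

\begin{lemma}\label{gne}
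If $(p^*,\mu^*)$ satisfies \eqref{kkt} and $b_i^*=D_i-p_i^*+a_i\mu^*$, then $(p^*,b^*)$ is a GNE with price $\mu_c=-\mu^*$.
\end{lemma}
\begin{proof}
The bids $b^*$ give $\mu_c=-\mu^*$ and $q_i=D_i-p_i^*$. With the other bids fixed, $q_i$ is an invertible affine function of $b_i$, and $\mu_c=m_i(q_i+\sum_{l\ne i}b^*_l)$. Substituting $q_i=D_i-p_i$ turns \eqref{player} into a convex problem in $p_i$. Its optimality condition is $0\in\partial h_i(p_i)+N_{\Omega_i}(p_i)-m_iq_i-\mu_c$, which holds at $p_i^*$ by \eqref{kkt}.
\end{proof}

\section{Distributed Algorithm for Equilibrium Seeking}\label{alg}
This section states SGNE and the conditions on its parameters. It then separates the linear part of the iteration from the costs.

\subsection{Algorithm and parameter conditions}
The parameters are $\eta\ge0$, $\Gamma=\diag(\gamma_i)\succ0$ and $\sigma_z,\sigma_\mu>0$. The primal step of prosumer $i$ is $1/\gamma_i$. Write $\omega_t=(p_t,z_t,\mu_t)\in\mathbb R^{3n}$. From initial points $\omega_{-1},\omega_0$, SGNE \cite[Algorithm~1]{wang} iterates
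\begin{subequations}\label{sgne}
\begin{align}
\tilde\omega_t&=\omega_t+\eta(\omega_t-\omega_{t-1}),\\
p_{i,t+1}&=\arg\min_{p_i\in\Omega_i}\Big\{\tilde h_i(p_i)+\tilde\mu_{i,t}p_i+\frac{\gamma_i}2(p_i-\tilde p_{i,t})^2\Big\},\label{pstep}\\
z_{t+1}&=\tilde z_t-\sigma_zL\tilde\mu_t,\\
\mu_{t+1}&=\tilde\mu_t+\sigma_\mu\big(2p_{t+1}-\tilde p_t-D+L(2z_{t+1}-\tilde z_t)\big).
\end{align}
\end{subequations}
The iteration map is continuous. Its equilibria are the points $\omega^*=(p^*,z^*,\mu^*\one)$ that satisfy \eqref{kkt} and $Lz^*=D-p^*$, and such points exist. Define
\[
\Theta=\begin{bmatrix}\Gamma&0&-I\\0&\sigma_z^{-1}I&-L\\-I&-L&\sigma_\mu^{-1}I\end{bmatrix},\qquad
K=\sigma_\mu\sigma_zL^2,\qquad\kappa_k=\sigma_\mu\sigma_z\lambda_k^2 .
\]
The conditions studied in this paper are
\begin{align}
&\eta<1\quad\text{and}\quad\eta(2+3\eta)(1-\kappa_2)<1,\tag{C1}\\
&\Theta+\diag\Big(\frac{M}{2(1+\eta)},\ 0,\ \frac{\sigma_\mu^{-1}I}{(1+2\eta)(3+2\eta)}\Big)\succ0,\tag{C2}\\
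&(3\eta-1)\,\sigma_\mu\nu\le(1-\eta)^2.\tag{C3}
\end{align}
None of them involves the costs, capacities or demands. For $\eta<1$, put
\[
s_\pi=2(1+\eta),\qquad \ku=\frac{s_\pi^2}{s_\pi^2-1},\qquad
\kl=\begin{cases}0,&\eta\le1/3,\\[2pt] 1-\dfrac1{\eta(2+3\eta)},&\eta>1/3,\end{cases}\qquad
B=\frac{\max\{3\eta-1,0\}}{(1-\eta)^2}.
\]
Then (C1) says that $\kappa_2>\kl$. By Schur complements, (C2) says that
\begin{equation}\label{xi}
\kappa_n<\ku\qquad\text{and}\qquad \Xi:=\Gamma+M/s_\pi-\sigma_\mu(\ku I-K)^{-1}\succ0 .
\end{equation}
Condition (C3) says that $B\sigma_\mu\nu\le1$. Since $\Pi$ has rank one, this is equivalent to $M-B\sigma_\mu\Pi\succeq0$, and the strict versions are equivalent too.

\begin{definition}
The parameters are \emph{convergent} if $\omega_t$ converges in every game and from all initial points. They are \emph{safe} if they are convergent with $\Gamma$ replaced by any diagonal $\Gamma'\succeq\Gamma$.
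\end{definition}
With safe parameters, each prosumer may shorten its own primal step without consulting the others. The hypothesis $\Theta\succ0$ of \cite{wang} is preserved by such a change.

\subsection{Algorithm reformulation}
Fix an equilibrium $\omega^*$ and write $\omega_t-\omega^*=(u_t,\zeta_t,\xi_t)$. Let $F(u)=\sum_iF_i(u_i)$, where
\[
F_i(u_i)=h_i(p_i^*+u_i)+\big(m_i(p_i^*-D_i)+\mu^*\big)u_i
\]
if $p_i^*+u_i\in\Omega_i$, and $F_i(u_i)=+\infty$ otherwise. Then $0\in\partial F(0)$ by \eqref{kkt}. Define
\[
s=s(x)=(1-x)(1-\eta x),\qquad \Delta_\kappa=s^2+\kappa(1-s^2),
\]
and let $\Delta_K=s^2I+(1-s^2)K$. Since $(s\omega)_t=\omega_t-\tilde\omega_{t-1}$, the iteration \eqref{sgne} states that, at all times $t\ge1$,
\begin{subequations}\label{loop}
\begin{align}
y&:=-Mu-\Gamma su-(1-s)\xi,\qquad y_t\in\partial F(u_t),\label{loopa}\\
s\zeta&=-\sigma_z(1-s)L\xi,\label{loopb}\\
s\xi&=\sigma_\mu(1+s)(u+L\zeta).\label{loopc}
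\end{align}
\end{subequations}
The sequence $u_t$ is bounded because $p_{i,t}\in\Omega_i$ for $t\ge1$. For $x=e^{-\ii\theta}$ and $v=1-\cos\theta\in[0,2]$, we have
\begin{equation}\label{circle}
\re s=v(1-3\eta+2\eta v),\qquad \im s=(1-\eta+2\eta v)\sin\theta,\qquad |s|^2=2v\big((1-\eta)^2+2\eta v\big).
\end{equation}

\begin{lemma}\label{zeros}
Let $0\le\eta<1$ and $\kappa>0$. As a polynomial in $x$, $\Delta_\kappa$ has no zero in $|x|\le1$ if and only if $\kl<\kappa<\ku$. If $\kappa<\kl$ or $\kappa>\ku$, it has a zero in $|x|<1$.
\end{lemma}
\begin{proof}
For $\kappa=1$ the polynomial is constant. For $\kappa>1$ its zeros solve $s=\pm\sqrt{\kappa/(\kappa-1)}$. We have $|s|\le s_\pi$ on the closed disc, and $s$ maps $[-1,1]$ monotonically onto $[0,s_\pi]$. This settles the case $\kappa>1$.

For $\kappa<1$ the zeros solve $s=\pm\ii r$ with $r^2=\kappa/(1-\kappa)$. Up to conjugation, their reciprocals are roots of $(1-\ii r)X^2-(1+\eta)X+\eta$. By the Schur--Cohn test, both roots of $c_2X^2+c_1X+c_0$ lie in the open unit disc if and only if $|\bar c_2c_1-c_0\bar c_1|<|c_2|^2-|c_0|^2$. Here this reads
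\[
(1+\eta)\,|1-\eta+\ii r|<1-\eta^2+r^2,\qquad\text{that is,}\qquad r^2>(3\eta-1)(1+\eta).
\]
The last inequality is equivalent to $\kappa>\kl$. Finally, by \eqref{circle}, a zero on the unit circle forces $2\eta v=3\eta-1$ and $r^2=(3\eta-1)(1+\eta)$, so that $\kappa=\kl$.
\end{proof}

For the rest of this section, suppose that
\begin{equation}\label{window}
\eta<1,\qquad\kl<\kappa_2\le\kappa_n<\ku .
\end{equation}
Define the transfer matrix and the partial sums
\[
Z(x)=M+\Gamma s+\sigma_\mu s(1-s^2)\Delta_K^{-1},\qquad S_t=\sum_{k=1}^t\one\T u_k .
\]

\begin{lemma}\label{rep}
Under \eqref{window}, $Z-\frac{\sigma_\mu}{1-\eta}\frac{\Pi}{1-x}$ is stable. Moreover, there are stable filters $W_1,W_2,W_3$ and scalars $c,c'$ such that, for $t\ge1$,
\begin{equation}\label{repeq}
\xi_t\doteq\beta_t\one+(W_1\Pi u+W_2su)_t,\qquad \zeta_t\doteq c'\one+(W_3u)_t,\qquad y_t\doteq-(Zu)_t-c\one ,
\end{equation}
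where $\beta_t=c+\sigma_\mu S_t/(n(1-\eta))$. In \eqref{repeq} the filters act on $u$ with its entries at times $t\le0$ set to zero, and $\doteq$ means equality up to an exponentially decaying error. The scalars $c,c'$ and the errors are linear functions of $(\omega_{-1}-\omega^*,\omega_0-\omega^*)$.
\end{lemma}
\begin{proof}
Equations \eqref{loopb} and \eqref{loopc} form a linear recursion with input $u$. Eliminating one variable at a time gives, for $t\ge3$,
\[
\Delta_K\xi=\sigma_\mu s(1+s)u,\qquad\Delta_K\zeta=-\sigma_\mu\sigma_z(1-s^2)Lu .
\]
On $\one^\perp$, the filter $\Delta_K^{-1}$ is stable by Lemma~\ref{zeros}. Along $\one$ we have $s\Pi\zeta=0$ and $s\Pi\xi=\sigma_\mu(1+s)\Pi u$, and
\[
\frac1s=\frac1{1-\eta}\Big(\frac1{1-x}-\frac{\eta}{1-\eta x}\Big).
\]
Thus the response to the initial data is a constant multiple of $\one$ plus an exponentially decaying term. Adding the response to $u_1,u_2,\dots$ gives the first two formulas, and substituting in \eqref{loopa} gives the third. The same decomposition gives the claim about $Z$.
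\end{proof}

The identities $\Delta_{\ku}-\Delta_\kappa=(\ku-\kappa)(1-s^2)$ and $\Delta_{\ku}=\ku(1-s^2/s_\pi^2)$ yield
\begin{equation}\label{split}
Z=\Big(1-\frac s{s_\pi}\Big)M+s\,\Xi+\sigma_\mu Y_K,\qquad
Y_\kappa=\frac{\ku}{\ku-\kappa}\cdot\frac{s(1-s^2/s_\pi^2)}{\Delta_\kappa}.
\end{equation}
Here $Y_K$ has the eigenvectors of $L$ and the eigenvalues $Y_{\kappa_k}$. In particular $Y_0=1/s-s/s_\pi^2$ and $Z(-1)=s_\pi\Xi$.

\section{Nash Equilibrium Seeking and Convergence}\label{conv}
We first prove an inequality for $Z$ on the unit circle. The convergence theorem, the inertia range and the linear rate are derived from it.

\subsection{A frequency inequality}
Given a multiplier $\Lambda$ and a point of the unit circle, let $\ell(f)=\re(\Lambda f)/\re\Lambda$. This functional is linear over the reals, and $\ell(1)=1$.

\begin{lemma}\label{mult}
For each $\eta\in[0,1)$ there are a multiplier $\Lambda$ and $\varepsilon_0>0$ such that, for $|x|=1$ and $x\ne1$,
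\begin{enumerate}
\item[(a)] $\varepsilon_0|1-x|^4\le\ell(s)\le s_\pi$;
\item[(b)] $\ell\big(s(s_\pi^2-s^2)\overline{\Delta_\kappa}\big)\ge0$ for all $\kappa\in[\kl,\ku]$;
\item[(c)] $\ell(Y_0)\ge-B\,(1-\ell(s)/s_\pi)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app}.

\begin{lemma}\label{freq}
Under (C1)--(C3), there is $\varepsilon>0$ such that $\re(\Lambda Z)\succeq\varepsilon|1-x|^4I$ for $|x|=1$, $x\ne1$. If (C3) is strict, $\varepsilon$ can be chosen so that also $\re(\Lambda Z)\succeq\varepsilon I$.
\end{lemma}
\begin{proof}
By Lemma~\ref{mult}(b), $\ell(Y_{\kappa_k})\ge0$ for $k\ge2$. Hence $\ell(Y_K)\succeq\ell(Y_0)\Pi$. Now \eqref{split} and Lemma~\ref{mult}(c) give
\[
\ell(Z)\succeq\Big(1-\frac{\ell(s)}{s_\pi}\Big)(M-B\sigma_\mu\Pi)+\frac{\ell(s)}{s_\pi}\,s_\pi\Xi .
\]
By Lemma~\ref{mult}(a), the right side is a convex combination of $M-B\sigma_\mu\Pi\succeq0$ and $s_\pi\Xi\succ0$, and the second weight is at least $\varepsilon_0|1-x|^4/s_\pi$. Since $\re\Lambda\ge\Lambda(1)>0$, both claims follow.
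\end{proof}

\subsection{Convergence}
\begin{theorem}\label{main}
Fix the network, the elasticities and the parameters of SGNE.
\begin{enumerate}
\item If (C1)--(C3) hold, then in every game and from all initial points, $\omega_t$ converges to an equilibrium. With $b_{i,t}=D_i-p_{i,t}+a_i\mu_{i,t}$, the pair $(p_t,b_t)$ converges to a GNE.
\item If (C1) or (C2) fails, then SGNE has a nonconvergent trajectory in some game with quadratic or zero costs. If $\eta<1$ and either $\kappa_2<\kl$ or $\kappa_n>\ku$, it has an unbounded trajectory in every game.
\item If (C1) and (C2) hold but (C3) fails, then for every sufficiently large $\vartheta$, SGNE with $\Gamma=\vartheta M$ has a nonconvergent trajectory in some game with quadratic costs.
\end{enumerate}
Consequently, the parameters are safe if and only if (C1)--(C3) hold.
\end{theorem}

\begin{proof}
1) Conditions (C1) and (C2) imply \eqref{window}, so Lemma~\ref{rep} applies.

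\emph{Step 1: an energy estimate.} Let $u^T,y^T$ agree with $u,y$ for $1\le t\le T$ and vanish at all other $t\in\mathbb Z$. Below, $C>0$ and $\varrho\in(0,1)$ denote constants independent of $T$. Put
\[
e=y^T+Zu^T+c\one .
\]
Then $e_t=c\one$ for $t\le0$. For $1\le t\le T$, causality of $Z$ and \eqref{repeq} give $\|e_t\|\le C\varrho^t$. For $t>T$, the first claim of Lemma~\ref{rep} and the boundedness of $u$ give $\|e_t\|\le C(1+|S_T|)$. The coefficients of $\Lambda$ decay exponentially, so after enlarging $C$ and $\varrho$,
\begin{equation}\label{edge}
\|(\Lambda e)_t\|\le C\varrho^t+C(1+|S_T|)\varrho^{T-t},\qquad1\le t\le T .
\end{equation}
Lemma~\ref{zflem} gives $\langle u^T,\Lambda y^T\rangle\ge0$, that is,
\begin{equation}\label{energy}
\langle u^T,\Lambda Zu^T\rangle\le\langle u^T,\Lambda e\rangle-c\Lambda(1)S_T .
\end{equation}
By \eqref{edge}, the right side is at most $C(1+|S_T|)$.

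The convolution kernel of $\Lambda Z$ is the kernel of $\frac{\sigma_\mu\Lambda(1)}{1-\eta}\frac{\Pi}{1-x}$ plus an exponentially decaying two-sided kernel. For the first part we use
\[
\sum_{1\le k\le t\le T}u_t\T\Pi u_k=\frac{S_T^2}{2n}+\frac12\sum_{t=1}^T\|\Pi u_t\|^2,\qquad
\re\frac1{1-x}=\frac12\quad(|x|=1,\ x\ne1).
\]
The matrix $Z$ is symmetric, so the Hermitian part of $\Lambda Z$ is $\re(\Lambda Z)$. With $\hat u=\sum_{t=1}^Tu_te^{-\ii t\theta}$, Parseval's identity gives
\begin{equation}\label{parseval}
\langle u^T,\Lambda Zu^T\rangle=\frac{\sigma_\mu\Lambda(1)}{2n(1-\eta)}S_T^2+\frac1{2\pi}\int_{-\pi}^{\pi}\hat u^{\mathrm H}\re(\Lambda Z)\,\hat u\,d\theta .
\end{equation}
Combining \eqref{energy}, \eqref{parseval} and Lemma~\ref{freq}, we obtain
\[
\frac{\sigma_\mu\Lambda(1)}{2n(1-\eta)}S_T^2+\varepsilon\sum_{t=3}^T\|u_t-2u_{t-1}+u_{t-2}\|^2\le C(1+|S_T|).
\]
Hence $S_T$ is bounded, and the second differences of $u$ tend to zero.

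\emph{Step 2: convergence of $p_t$ and $z_t$.} If a bounded sequence $f$ has second differences tending to zero, then its first differences tend to zero. Indeed, $f_{t+k}-f_t=k(f_{t+1}-f_t)+o(1)$ for each fixed $k$, so $\limsup\|f_{t+1}-f_t\|\le2\sup\|f_t\|/k$. Applying this fact first to $u$ and then to $S$ gives $(su)_t\to0$ and $\one\T u_t\to0$.

Therefore $\beta_t$ is bounded and $\beta_t-\beta_{t-1}\to0$. By \eqref{repeq} and \eqref{loopa},
\begin{equation}\label{asym}
\xi_t=\beta_t\one+o(1),\qquad y_t=-Mu_t-\beta_t\one+o(1).
\end{equation}
Monotonicity gives $u_t\T y_t\ge0$, so $u_t\T Mu_t\le-\beta_t\one\T u_t+o(1)\to0$. Thus $u_t\to0$, and then $\zeta_t\to c'\one$ by \eqref{repeq}.

\emph{Step 3: convergence of the price.} Let $\beta^-=\liminf\beta_t$ and $\beta^+=\limsup\beta_t$, and suppose that $\beta^-<\beta^+$. The graph of $\partial F_i$ is closed and $\partial F_i(0)$ is an interval. Hence \eqref{asym} gives $[-\beta^+,-\beta^-]\subset\partial F_i(0)$ for every $i$.

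By \eqref{pstep}, $u_{t+1}=0$ whenever $\Gamma\tilde u_t-\tilde\xi_t\in\partial F(0)$, and this vector equals $-\beta_t\one+o(1)$. Let $J$ be the middle third of $[\beta^-,\beta^+]$. For all large $t$, the inclusion $\beta_t\in J$ therefore implies $u_{t+1}=0$, and so $\beta_{t+1}=\beta_t$. Since its increments tend to zero, $\beta_t$ visits $J$ at arbitrarily large times. It is then eventually constant, a contradiction.

So $\omega_t$ converges. Its limit is an equilibrium by continuity, and Lemma~\ref{gne} gives the GNE.

2) We use two test games, both with $D=0$. Game I has $h_i=0$ and $\Omega_i=[0,1]$. In this game, if $p_{-1}=p_0=0$, then $p_t$ stays at $0$ as long as $\tilde\mu_t\ge0$. Game II has $h_i(p_i)=\frac12(\tau-1)m_ip_i^2$ with $\tau\ge1$, and $\Omega_i=[-1,1]$.

If $\eta\ge1$, start Game I from $\omega_{-1}=0$ and $\omega_0=(0,0,\one)$. Then $\mu_{t+1}-\mu_t=\eta^{t+1}\one$, and $\mu_t$ diverges.

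Next let $\eta<1$ and $\kappa_k\notin(\kl,\ku)$ for some $k\ge2$. By Lemma~\ref{zeros}, $\Delta_{\kappa_k}$ has a zero $x_0$ with $|x_0|\le1$. Its values at $x=0$ and $x=1$ are $1$ and $\kappa_k$, so $x_0\notin\{0,1\}$. Let $s_0=s(x_0)\ne0$, and let $\psi$ be an eigenvector of $L$ for $\lambda_k$. Then
\begin{equation}\label{mode}
\xi_t=x_0^{-t}\psi,\qquad\zeta_t=-\sigma_z\lambda_k\frac{1-s_0}{s_0}\,x_0^{-t}\psi
\end{equation}
solves \eqref{loopb} and \eqref{loopc} with $u=0$.

If $|x_0|=1$, add a small multiple of the real part of \eqref{mode} to the equilibrium $(0,0,\one)$ of Game I. The result is a nonconvergent trajectory.

If $|x_0|<1$, consider any game and take $p_{-1},p_0\in\prod_i\Omega_i$. The state $(\zeta_t,\xi_t,\zeta_{t-1},\xi_{t-1})$ obeys a linear recursion whose input is bounded uniformly in the initial points. By \eqref{mode}, its matrix has the eigenvalue $1/x_0$. The pairing $f_t$ of the state with a corresponding left eigenvector satisfies $|f_{t+1}|\ge|f_t|/|x_0|-C$. It is unbounded when $|f_0|$ is large enough. By Lemma~\ref{zeros}, this proves the second sentence of part 2.

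In the remaining cases \eqref{window} holds. Suppose that $Z(x)+(\tau-1)M$ has a null vector $\hat u\ne0$ for some $\tau\ge1$ and some $x\ne1$ on the unit circle. Choose $\hat u$ with $\re\hat u\ne0$, and put
\[
\hat\xi=\sigma_\mu s(1+s)\Delta_K^{-1}\hat u,\qquad\hat\zeta=-\sigma_zs^{-1}(1-s)L\hat\xi .
\]
For small $\delta>0$, the sequence $\delta\re\big(x^{-t}(\hat u,\hat\zeta,\hat\xi)\big)$ solves \eqref{loop} for Game II with $\omega^*=0$ and $y=(\tau-1)Mu$. It does not converge.

If (C2) fails under \eqref{window}, then $\Xi\not\succ0$. So $Z(-1)+(\tau-1)M=s_\pi\Xi+(\tau-1)M$ is singular for some $\tau\ge1$, and the construction applies.

3) We use the same construction. For $\Gamma=\vartheta M$,
\[
M^{-1}\big(Z+(\tau-1)M\big)=(\tau+\vartheta s)I+\sigma_\mu s(1-s^2)M^{-1}\Delta_K^{-1}.
\]
As $s\to0$, the last term equals $\frac{\sigma_\mu}s\big(M^{-1}\Pi+O(s^2)\big)$. The rank-one matrix $M^{-1}\Pi$ has the simple eigenvalue $\nu$. So the last term has an eigenvalue $\alpha(s)=\sigma_\mu\nu/s+O(s)$ that is continuous for small $s\ne0$.

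Take $x=e^{-\ii\theta}$ with $\theta\downarrow0$, and solve $\tau+\vartheta s+\alpha(s)=0$ for real $\tau$ and $\vartheta$. By \eqref{circle},
\[
\vartheta=\frac{\sigma_\mu\nu}{|s|^2}+O(1)\to\infty,\qquad
\tau=-2\sigma_\mu\nu\frac{\re s}{|s|^2}+O(\theta)\to\frac{(3\eta-1)\sigma_\mu\nu}{(1-\eta)^2}>1 .
\]
Since $\vartheta$ is continuous in $\theta$, every sufficiently large $\vartheta$ occurs together with some $\tau>1$. This proves part 3.

The final statement follows because (C1)--(C3) are preserved when $\Gamma$ increases, and $\vartheta M\succeq\Gamma$ for large $\vartheta$.
\end{proof}

\begin{remark}\label{compare}
Theorem~\ref{main} contains \cite[Theorem~6]{wang} for the games considered here. Indeed, $\Theta\succ0$ implies (C2) for every $\eta\ge0$, while (C1) and (C3) always hold for $\eta\le1/3$. With any step sizes such that $\Theta\succ0$, SGNE in fact converges for $0\le\eta<\min\{\eta_1,\eta_2\}$. Here
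\[
\eta_1=\frac13\Big(\sqrt{1+\frac3{1-\kappa_2}}-1\Big)>\frac13,
\]
and $\eta_2$ is the root in $(1/3,1)$ of $(3\eta-1)\sigma_\mu\nu=(1-\eta)^2$. For $\eta=0$, condition (C2) is the known condition of Ma et al.\ \cite{ma}, applied to SGNE.
\end{remark}

\subsection{The inertia range}
The next result concerns convergent parameters and does not use the notion of safety.

\begin{corollary}\label{range}
Let $\eta^\star(\chi)=1$ if $\chi^2\le4/3$. Otherwise let $\eta^\star(\chi)$ be the unique root in $(1/3,1)$ of
\begin{equation}\label{cubic}
\chi^2(3\eta-1)(1+2\eta)(3+2\eta)=4\eta(1+\eta)(2+3\eta).
\end{equation}
For $\eta\ge0$, there exist $\Gamma,\sigma_z,\sigma_\mu$ that make the parameters convergent if and only if $\eta<\eta^\star(\chi)$. Moreover, $\eta^\star(\chi)=\frac13+\frac{16}{55}\chi^{-2}+O(\chi^{-4})$ as $\chi\to\infty$.
\end{corollary}
\begin{proof}
By Theorem~\ref{main}, convergent parameters satisfy \eqref{window}. Since $\kappa_n=\chi^2\kappa_2$, this forces $\eta<1$ and $\chi^2\kl<\ku$.

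Conversely, suppose that these two inequalities hold. Fix the product $\sigma_\mu\sigma_z$ so that $\kl<\kappa_2<\ku/\chi^2$. For any $\Gamma$, conditions \eqref{xi} and (C3) then hold once $\sigma_\mu$ is small, and Theorem~\ref{main} applies.

On $[1/3,1]$, the function $\kl$ increases from $0$ to $4/5$, and $\ku$ decreases from $64/55$ to $16/15$. So $\ku/\kl$ decreases strictly from $\infty$ to $4/3$, and $\chi^2\kl=\ku$ is equation \eqref{cubic}. The expansion follows because $\kl$ has right derivative $4$ at $\eta=1/3$.
\end{proof}

\subsection{Linear convergence}
\begin{theorem}\label{linear}
Suppose that (C1) and (C2) hold and that (C3) holds strictly. Suppose also that, for some $i$, $\underline p_i<p_i^*<\overline p_i$ and $h_i$ has a Lipschitz derivative near $p_i^*$. Then every trajectory converges to its limit at a geometric rate.
\end{theorem}
\begin{proof}
Take $\omega^*$ to be the limit, and let $E_t=\|\omega_t-\omega^*\|^2+\|\omega_{t-1}-\omega^*\|^2$. After discarding finitely many iterates, we have $|y_{i,t}|\le C|u_{i,t}|$ for all $t\ge1$. In this proof, $C$ does not depend on how many further iterates are discarded.

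By Lemma~\ref{rep}, $c$, $c'$ and the errors in \eqref{repeq} scale with $\sqrt{E_0}$. So the first term in \eqref{edge} can be replaced by $C\sqrt{E_0}\,\varrho^t$. The second term contributes $o(1)$ to \eqref{energy} as $T\to\infty$, because $u_t\to0$ and $S_T$ is bounded. The term $cS_T$ is absorbed by the term $S_T^2$ in \eqref{parseval}, at a cost of $CE_0$. The second claim of Lemma~\ref{freq} now gives
\[
\varepsilon\|u^T\|_{\ell^2}^2\le C\sqrt{E_0}\,\|u^T\|_{\ell^2}+CE_0+o(1).
\]
Hence $\|u\|_{\ell^2}^2\le CE_0$.

Since $\zeta_t\to0$, we have $c'=0$. By \eqref{repeq}, the same bound holds for $\zeta$ and $(I-\Pi)\xi$. Row $i$ of \eqref{loopa} reads
\[
(1+\eta)\xi_{i,t-1}-\eta\xi_{i,t-2}=-y_{i,t}-m_iu_{i,t}-\gamma_i(su)_{i,t}.
\]
This is a stable recursion for $\xi_i$, so the bound holds for $\xi_i$ and therefore for $\xi$. Thus $\sum_{t\ge0}E_t\le CE_0$.

Restarting at time $k$ gives $\sum_{t\ge k}E_t\le CE_k$ for every $k$. As in Datko's stability theorem \cite{datko}, the tail sums then shrink by the factor $1-1/C$ at each step.
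\end{proof}

\section{Examples}\label{ex}
The values in this section come from the formulas above, not from simulations.

\subsection{Three prosumers}
The experiment in \cite{wang} uses a triangle with $a_i=-1000$. There $\lambda_2=\lambda_3=3$ and $\nu=2000$. Since $\chi=1$, every $\eta\in[0,1)$ can be used with suitable step sizes. For example, take $\sigma_\mu=10^{-6}$, $\sigma_z=10^5$ and $\gamma_i=2\times10^{-5}$. Then $\kappa_2=0.9$ and $\Theta\succ0$, and (C1)--(C3) hold for all $\eta\in[0,0.93]$. For the same step sizes, \cite[Theorem~6]{wang} covers $0<\eta<1/3$.

\subsection{Dependence on the network}
Equation \eqref{cubic} gives the following thresholds, rounded to two decimals.
\[
\begin{array}{c|ccccc}
\chi&\le2/\sqrt3&1.5&2&3&\to\infty\\\hline
\eta^\star(\chi)&1&0.55&0.43&0.37&\to1/3
\end{array}
\]
Removing one link from the triangle leaves a path with $\chi=3$, so the threshold falls from $1$ to about $0.37$. On poorly conditioned networks, no choice of step sizes allows much more than $1/3$. The set of $\eta\ge0$ that can be used on all networks is exactly $[0,1/3]$.

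\section{Conclusion}\label{concl}
The inertia that SGNE tolerates over all feasible games with convex costs and bounded capacities is determined by the condition number of the communication graph. Conditions (C1)--(C3) describe all safe parameters, and they can be checked without knowing any prosumer's cost.

Two questions are not settled here. When $\eta>1/3$ and only (C3) fails, Theorem~\ref{main} shows that the parameters are not safe, but it does not decide convergence for each individual $\Gamma$. Also, the results describe when SGNE converges, and they do not identify the parameters that converge fastest.

\appendices
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Proof of Lemma~\ref{mult}}\label{app}
Let $x=e^{-\ii\theta}$ and $v=1-\cos\theta\in(0,2]$, so that $|1-x|^4=4v^2$. The expression in (b) is affine in $\kappa$. At $\kappa=\ku$ it is a nonnegative multiple of $\ell(s)$. So, given (a), it suffices to check (b) at $\kappa=\kl$.

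\subsection{The case $\eta\le1/3$}
Take $\Lambda=1$. By \eqref{circle}, $\frac{1+\eta}2v^2\le\re s\le|s|\le s_\pi$, which gives (a). Here $\kl=B=0$, and
\[
\re\big(s(s_\pi^2-s^2)\bar s^2\big)=|s|^2(s_\pi^2-|s|^2)\re s\ge0,\qquad
\re Y_0=\big(|s|^{-2}-s_\pi^{-2}\big)\re s\ge0 .
\]
These are (b) and (c).

\subsection{The case $1/3<\eta<1$: choice of the phase}
The following notation is local to this appendix. Put
\[
w=\frac{3\eta-1}{2\eta}\in(0,1),\qquad j=2-w,\qquad g=1-w+w^2,\qquad d=1-w^2,
\]
so that $g+d=j$. Define the functions of $v$
\[
G=gv+2d,\qquad H=gv+wd,\qquad V=2(1-w)^2+(3-2w)v,\qquad U=j+(3-2w)v .
\]
For $\varsigma=s/(2\eta)$, equation \eqref{circle} becomes
\[
\re\varsigma=v(v-w),\qquad\im\varsigma=(1-w+v)\sin\theta,\qquad\rho:=|\varsigma|^2=vV .
\]
We also have $\rho-wj=(v-w)U$, $s_\pi=2\eta\cdot2j$ and $2\eta B=w/(1-w)^2$. The polynomial $\Delta_{\kl}$ is a positive multiple of $\varsigma^2+wj$.

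We use the phase of
\begin{equation}\label{phase}
\Lambda^0=(1-w+v)G-\ii H\sin\theta .
\end{equation}
The next subsection gives a multiplier $\Lambda$ that equals $\Lambda^0$ times a positive function of $\theta$. Both define the same functional $\ell$.

\emph{Proof of (a).} Use $\sin^2\theta=v(2-v)$ and $(v-w)G+(2-v)H=j^2v$ to get
\begin{equation}\label{phi}
\phi:=\ell(\varsigma)=\frac{j^2v^2}{G}.
\end{equation}
Since $jv\le G\le2j$, we have $jv^2/2\le\phi\le2j$. This gives (a).

\emph{Proof of (b).} Put $\alpha=\re\varsigma$. Then $\bar\varsigma=2\alpha-\varsigma$ and $\varsigma^3=(4\alpha^2-\rho)\varsigma-2\alpha\rho$. Therefore
\[
\ell\big(\varsigma(4j^2-\varsigma^2)(\bar\varsigma^2+wj)\big)
=2\alpha\rho(4j^2+wj)-\phi\big[(4j^2+\rho)(\rho-wj)+4\alpha^2wj\big]
=\frac{jv^2(v-w)}G\,Q(v),
\]
where
\[
Q(v)=2(4j+w)VG-j\big[(4j^2+vV)U+4wjv^2(v-w)\big].
\]
This is a cubic in $v$ with negative leading coefficient.
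\begin{itemize}
\item At $v=w$ we have $V=j$ and $2G=jU$, so $Q(w)=0$.
\item At $v=2$ we have $V=2j^2$, $G=2j$ and $U=8-5w$, so $Q(2)=0$.
\item At $v=0$ we have $Q(0)=8(8-3w)(1-w)^2d-4j^4\le0$. This follows from $(8-3w)(1-w)\le2j^2$, $4(1-w)\le j^2$ and $d\le1$.
\end{itemize}
Hence $Q(v)=(v-w)(2-v)(c_1v+c_0)$ with $c_1>0$ and $c_0\ge0$. So $(v-w)Q(v)\ge0$ on $[0,2]$, which is (b).

\emph{Proof of (c).} Let $B'=2\eta B=w/(1-w)^2$. We have $\ell(1/\varsigma)=(2\alpha-\phi)/\rho$ and
\[
B'\rho+2\alpha=\frac{jv^2}{(1-w)^2}=\frac{\phi\,G}{j(1-w)^2}.
\]
It follows that
\begin{align*}
2\eta\Big[\ell(Y_0)+B\Big(1-\frac{\ell(s)}{s_\pi}\Big)\Big]
&=\frac{2\alpha-\phi}\rho-\frac\phi{4j^2}+B'\Big(1-\frac\phi{2j}\Big)\\
&=\frac\phi\rho\Big[\frac G{j(1-w)^2}-1-\rho\Big(\frac1{4j^2}+\frac{B'}{2j}\Big)\Big].
\end{align*}
The last bracket is concave in $v$. At $v=0$ it equals $\frac{2(1+w)}{j(1-w)}-1>0$. At $v=2$ it equals $\frac{2(1-wj)}{(1-w)^2}-2=0$. So it is nonnegative on $[0,2]$, which is (c).

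\subsection{The case $1/3<\eta<1$: realization by a multiplier}
Suppose first that $w\ge1/2$, and take $\Lambda=\Lambda^0/H$. Use $1-x^{-1}=v-\ii\sin\theta$, $G=H+jd$ and $wd-(1-w)g=(1-w)(2w-1)$ to obtain
\[
\Lambda=1-x^{-1}+(1-w)+\frac{jd}g-\frac{jd(1-w)(2w-1)}{g}\cdot\frac1H .
\]
The function $1/H=1/(g+wd-g\cos\theta)$ has nonnegative, exponentially decaying Fourier coefficients, as its geometric series in $\cos\theta$ shows. Also $\Lambda(1)=2(1-w)/w>0$. So $\Lambda$ is a multiplier.

Now suppose that $w<1/2$. Comparing real and imaginary parts with \eqref{phase} gives
\[
\frac2g\Lambda^0=A_0+A_1(1-x^{-1})+A_2(1-x)-(1-x^{-2}),
\]
where $gA_0=4(1-w)d$, $gA_1=(3-2w)(2+w^2)$ and $gA_2=j^2$. These coefficients satisfy
\begin{align*}
g(A_0-2)&=2(1-2w)(1+w-w^2),& (1-w)d&\le g,\\
g(A_1-6)&=w(1-2w)(2+w),& w(1-2w)(2+w)&\le\tfrac5{16}<g,\\
g(A_2-3)&=(1-2w)(1+w),& g(4-A_2)&=3w^2 .
\end{align*}
Hence
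\begin{equation}\label{box}
2\le A_0\le4,\qquad6\le A_1\le7,\qquad3\le A_2\le4 .
\end{equation}
The coefficient of $x^{-2}$ has the wrong sign. To correct it, let $R=\sum_kR_kx^k$ with
\[
R_0=30,\qquad R_{\pm1}=6,\qquad R_{\pm2}=0,\qquad R_{\pm k}=-(5/6)^{k-3}\quad(k\ge3).
\]
On the unit circle, $R$ is real and $R\ge30-12-12>0$. Take $\Lambda=\frac2gR\Lambda^0$. Then $\Lambda(1)=R(1)A_0>0$, and the coefficient of $x^{-k}$ in $\Lambda$ is
\[
A_0R_k+A_1(R_k-R_{k-1})+A_2(R_k-R_{k+1})-(R_k-R_{k-2}).
\]
For $k\ne0$ its values are as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|l}
k&\text{coefficient of }x^{-k}\\\hline
1&6A_0-24A_1+6A_2\\
2&-6A_1+A_2+30\\
3&-A_0-A_1-\frac16A_2+7\\
4&-\frac56A_0+\frac16A_1-\frac5{36}A_2+\frac56\\
\ge5&R_k\big(A_0-\frac15A_1+\frac16A_2+\frac{11}{25}\big)\\
-1&6A_0+6A_1-24A_2-7\\
-2&A_1-6A_2-\frac56\\
-3&-A_0-\frac16A_1-A_2+\frac{11}{36}\\
\le-4&R_k\big(A_0+\frac16A_1-\frac15A_2-\frac{11}{36}\big)
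\end{array}
\]
By \eqref{box}, every entry is negative. So $\Lambda$ is a multiplier, and Lemma~\ref{mult} is proved.\hfill$\square$

\end{document}
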